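# Local Structure of Statistical Manifolds Whose Canonical Divergence Obeys the Projection Theorem

Claude

*Autonomous unpublished manuscript*

**Summary.** In a dually flat manifold, the extreme points of the divergence on a submanifold are the feet of the orthogonal geodesics. This is the projection theorem of Nagaoka and Amari. Their divergence extends canonically to every statistical manifold, and we ask when the theorem remains true locally. It does so on certain warped products over a dually flat base. Each fibre is either an arbitrary Riemannian manifold, or a locally symmetric space modelled on a Jordan algebra of Hermitian matrices. The divergence of such a product is obtained in closed form. Conversely, a smooth manifold on which the theorem holds is such a product near every point of an open dense subset. For connected real-analytic manifolds, these results give a necessary and sufficient condition.

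*AMS subject classifications.* Primary 53B12; Secondary 53C29, 17C37, 62B11.

*Key words and phrases.* Canonical divergence, projection theorem, dual connections, warped product, holonomy system, Jordan algebra.

## 1. Introduction

Many statistical procedures select the member of a model that is closest to a given distribution. Geometry helps when this member can be reached along a geodesic perpendicular to the model. Nagaoka and Amari [12] constructed a divergence on every dually flat manifold and proved that it has this property (their Theorem 8). The squared distance of a Riemannian manifold has it too, by the Gauss lemma, whatever the curvature. Flatness is therefore not necessary. The purpose of this paper is to find the condition that should replace it.

Kurose [11] treated manifolds of constant curvature by means of a divergence adapted to them, and Wong [19] developed that theory further. Henmi and Kobayashi [8] obtained a potential for the inverse exponential map under sufficient conditions on the curvature, patterned on symmetric spaces. Ay and Amari [2] defined a canonical divergence on an arbitrary statistical manifold. It agrees with the divergence of [12] in the flat case and with half the squared distance in the Riemannian case. It obeys the projection theorem when the inverse exponential map is integrable, and Felice and Ay [5] record the general problem of this integrability as open. Recently Navas [13] related integrability to consistent loss functions and examined it through Jacobi fields.

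We solve the problem locally, at generic points, by an explicit list of models. The models are called Jordan–Riemann products. They have an arbitrary dually flat base and fibres of two kinds: arbitrary Riemannian manifolds, and spaces built on Hermitian matrices over the real, complex, quaternionic or octonionic numbers. Theorem 1 proves the projection theorem for these products and gives their divergence. Theorem 2 shows that every smooth manifold obeying the theorem is locally such a product on an open dense subset. Theorem 3 gives an equivalence in the analytic case. No completeness, homogeneity or curvature condition is assumed. The results concern the canonical divergence only; other divergences are not classified here.

Several tools come from earlier work. The group fixing all covariant derivatives of a structure is used as in Singer [16]. The tangent space is decomposed by the curvature as in Simons [15] and Szabó [17]. Warped products with dual connections were considered by Todjihounde [18], and α-connections on symmetric cones by Ohara [14]. The same Jordan algebras occur in the classification of affine hypersurfaces with parallel cubic form (Hu, Li and Vrancken [10], Hildebrand [9]). In the present problem, parallelism of the cubic form on the fibres is a conclusion.

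## 2. Canonical Divergence and Projection

### 2.1. Statistical manifolds

All objects are of class $C^\infty$. A statistical manifold $(M,g,\nabla)$ carries a Riemannian metric $g$ and a torsion-free connection $\nabla$ such that $\nabla g$ is totally symmetric. Let $\nabla^0$ be the Levi-Civita connection, and put $K=\nabla-\nabla^0$. The dual connection is $\nabla^*=\nabla^0-K$. With $R(X,Y)=[\nabla_X,\nabla_Y]-\nabla_{[X,Y]}$, we have

$$g(K_XY,W)=-\tfrac12(\nabla_Xg)(Y,W),\qquad g(R^*(X,Y)W,W')=-g(W,R(X,Y)W'). \tag{2.1}$$

For $p,q$ in a $\nabla$-convex neighbourhood, let $\gamma$ be the $\nabla$-geodesic with $\gamma(0)=p$ and $\gamma(1)=q$. The canonical divergence [2] is

$$D(p,q)=\int_0^1 t\,g(\dot\gamma,\dot\gamma)\,dt. \tag{2.2}$$

When $R=0$, this is the divergence $F(\theta_p)+G(\eta_q)-\theta_p\cdot\eta_q$ of [12]. In that case $f=D(\cdot,q)$ is characterized by

$$\nabla df=g,\qquad f(q)=0,\qquad df(q)=0. \tag{2.3}$$

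### 2.2. The projection property

We say that $M$ has the *projection property* if every point has a $\nabla$-convex neighbourhood in which the following holds. For all $p,q$ and every submanifold $M'$ through $q$, the point $q$ is critical for $D(p,\cdot)|_{M'}$ if and only if $\gamma$ is orthogonal to $M'$ at $q$.

Theorem 8 of [12] shows that $R=0$ implies this property.

**Lemma 1.** *The projection property is equivalent to the validity, near the diagonal, of*

$$d_qD(p,q)=g(\dot\gamma(1),\cdot). \tag{2.4}$$

*Proof.* Clearly (2.4) implies the property. Conversely, taking curves for $M'$ shows that the two covectors in (2.4) have the same kernel. Since $D(p,\gamma(s))=\int_0^s t\,g(\dot\gamma,\dot\gamma)\,dt$, they take the same value on $\dot\gamma(1)$. This value is nonzero for $p\ne q$, so the covectors are equal. For $p=q$ both vanish. ∎

### 2.3. Higher derivatives of the metric

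Put $T_k=\nabla^kg$, with the last differentiation in the first slot, and $t_k(v)=T_k(v,\dots,v)$. If $\mathcal Z$ is the geodesic spray of $\nabla$, then $t_{k+1}=\mathcal Zt_k$.

**Lemma 2.** *If $M$ has the projection property, every $T_k$ is totally symmetric, and every $R(X,Y)$, acting as a derivation, annihilates every $T_k$.*

*Proof.* For $\zeta\in T_v(TM)$, let $\zeta^h$ and $\zeta^v$ be its horizontal and vertical parts, regarded as tangent vectors of $M$. For a tensor field $S$, consider the one-form $\sigma(\zeta)=S(v,\dots,v,\zeta^h)$ on $TM$. The geodesic flow $\phi_t$ carries $\zeta$ along the Jacobi field with initial data $(\zeta^h,\zeta^v)$. Hence

$$(\mathcal L_{\mathcal Z}\sigma)(\zeta)=(\nabla_vS)(v,\dots,v,\zeta^h)+S(v,\dots,v,\zeta^v). \tag{2.5}$$

Let $\beta_k$ be the form obtained from $S=T_k$. By (2.4), the restriction of $\phi_t^*\beta_0$ to $T_pM$ is $t^{-1}d_vD(p,\exp_ptv)$ for small $t\neq0$. Thus every $\mathcal L_{\mathcal Z}^j\beta_0$ is closed on each $T_pM$.

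We prove by induction that $T_k$ is symmetric and that $\mathcal L_{\mathcal Z}^k\beta_0-\beta_k/(k+1)$ is exact on $TM$. This is clear for $k=0$. Assume it for $k$. Then $T_{k+1}$ is symmetric in its last $k+2$ slots. Put

$$a(v,w)=T_{k+1}(v,\dots,v,w),\qquad b(v,w)=T_{k+1}(w,v,\dots,v).$$

We have $dt_k(\zeta)=b(v,\zeta^h)+(k+2)T_k(v,\dots,v,\zeta^v)$. By (2.5),

$$\mathcal L_{\mathcal Z}\beta_k=\frac{dt_k}{k+2}+\sigma,\qquad \sigma(\zeta)=a(v,\zeta^h)-\frac{b(v,\zeta^h)}{k+2}.$$

Applying (2.5) once more, we find that $a(v,dv)-b(v,dv)/(k+2)$ is closed on $T_pM$. On $T_pM$ we also have $dt_{k+1}=b+(k+2)a$. Therefore $a(v,dv)$ is closed. Its coefficients are homogeneous of degree $k+2$, so Euler's formula gives $(k+3)a=dt_{k+1}$.

It follows that $b=a=dt_{k+1}/(k+3)$. Polarization shows that $T_{k+1}$ is symmetric. Moreover $\sigma=\frac{k+1}{k+2}\beta_{k+1}$, which completes the induction.

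The last assertion follows from the Ricci identity and the symmetry of $T_{k+2}$. ∎

In particular $R(X,Y)$ is skew-symmetric. Hence $R$ has all the algebraic symmetries of a Riemannian curvature tensor, and $R^*=R$ by (2.1).

## 3. Jordan–Riemann Products

### 3.1. Dually warped products

Let $(B,g_B,\nabla^B)$ be a dually flat manifold, possibly a point. For $i=1,\dots,m$, where $m\ge0$, let $r_i$ be a positive $\nabla^B$-affine function and $\rho_i$ a positive $\nabla^{B*}$-affine function on $B$. The field $e_i=\operatorname{grad}\rho_i$ is $\nabla^B$-parallel, so the derivatives $e_ir_j$ are constant. We require

$$e_ir_j=0\quad(i\ne j),\qquad\text{and put}\qquad \kappa_i=e_ir_i. \tag{3.1}$$

Let $(F_i,h_i)$ be Riemannian manifolds, each with a $(1,2)$-tensor $C_i$ such that $h_i(C_i(X,Y),W)$ is totally symmetric. Below, $U,V$ are lifts of vector fields on $B$, while $X,Y,W$ are lifts from $F_i$, and $X'$ is a lift from $F_j$ with $j\ne i$. The *dually warped product* is $B\times F_1\times\dots\times F_m$ with

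$$\begin{gathered} g=g_B+\sum_i r_i\rho_i\,h_i,\\ \nabla_UV=\nabla^B_UV,\qquad \nabla_UX=\nabla_XU=\frac{Ur_i}{r_i}X,\qquad\nabla_{X'}X=0,\\ \nabla_XY=\nabla^{h_i}_XY+C_i(X,Y)-r_i\,h_i(X,Y)\,e_i. \end{gathered}\tag{3.2}$$

Comparison with the Levi-Civita connection of a warped product gives

$$K_UX=\tfrac12\Big(U\log\frac{r_i}{\rho_i}\Big)X,\qquad K_XY=C_i(X,Y)+\tfrac12g(X,Y)\operatorname{grad}\log\frac{r_i}{\rho_i}.$$

Thus (3.2) is a statistical manifold. Its dual is obtained by dualizing $B$, exchanging $r_i$ with $\rho_i$, and replacing $C_i$ by $-C_i$.

We omit the index $i$ when only one fibre is involved. On $\mathcal J_y=\mathbb R1\oplus T_yF$, define a commutative product with unit $1$ by

$$X\circ Y=C(X,Y)-\kappa\,h(X,Y)1.$$

Write $L_X$ for multiplication by $X$, put $C_X=C(X,\cdot)$, and let $(X\wedge Y)W=h(Y,W)X-h(X,W)Y$. On $T_yF$ we have

$$[L_X,L_Y]=[C_X,C_Y]-\kappa\,X\wedge Y. \tag{3.3}$$

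Substitution of (3.2) in the definition of $R$ gives

$$\begin{gathered}R(U,X)V=\frac{(\nabla^Bdr_i)(U,V)}{r_i}X,\qquad R(U,X)Y=-r_ih_i(X,Y)\nabla^B_Ue_i,\\ R(X',X)Y=-\frac{r_i}{r_j}h_i(X,Y)(e_ir_j)X'.\end{gathered}$$

All three vanish by our assumptions. The remaining mixed components vanish identically, and $B$ is flat. So the curvature is zero unless all its arguments are tangent to one fibre, where

$$R(X,Y)=R^h(X,Y)+(\nabla^h_XC)_Y-(\nabla^h_YC)_X+[L_X,L_Y]. \tag{3.4}$$

### 3.2. Riemannian fibres and Jordan fibres

Let $\mathrm{Herm}_\nu(\mathbb F)$ be the Jordan algebra of Hermitian $\nu\times\nu$ matrices, with product $(xy+yx)/2$. Here $\nu\ge3$ and $\mathbb F=\mathbb R,\mathbb C,\mathbb H$, or else $\nu=3$ and $\mathbb F=\mathbb O$. We use three known results.

**(A)** (Simons [15].) Let a compact connected group act orthogonally and irreducibly on a Euclidean space, without being transitive on the unit sphere. Then every algebraic curvature tensor with values in its Lie algebra is invariant. If nonzero, such a tensor is the curvature of an irreducible symmetric space. Its scalar curvature is then nonzero, and its values span the isotropy algebra of that space.

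**(B)** (Chevalley's restriction theorem and Cartan's classification [6], [7].) The invariant polynomials of the isotropy representation of an irreducible symmetric space correspond to the invariants of its Weyl group. A nonzero cubic invariant therefore exists only for restricted root systems of type $A_{\nu-1}$ with $\nu\geq3$. The representation is then that of the derivation algebra of some $\mathrm{Herm}_\nu(\mathbb F)$ on the traceless matrices. Its invariants are generated by $\operatorname{tr}x^2,\dots,\operatorname{tr}x^\nu$. These spaces are not Hermitian, so every invariant bilinear form is a multiple of the trace form.

**(C)** (See [4].) In $\mathrm{Herm}_\nu(\mathbb F)$ the trace form is associative, and each $[L_x,L_y]$ is a derivation. Every element lies in the span of a Jordan frame, that is, of $\nu$ orthogonal primitive idempotents. This span is an associative subalgebra, and its multiplication operators commute.

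A fibre is called *Riemannian* if $C=0$. It is called a *Jordan fibre* if $\kappa<0$, $\nabla^hC=0$, and each $\mathcal J_y$ is isomorphic to some $\mathrm{Herm}_\nu(\mathbb F)$ by a map taking $T_yF$ onto the traceless matrices.

A **Jordan–Riemann product** is a dually warped product each of whose fibres is of one of these two kinds.

**Lemma 3.** *On a connected Jordan fibre, $R^h(X,Y)=s[L_X,L_Y]$ with a constant $s$. In particular, the fibre is locally symmetric.*

*Proof.* The operator $R^h(X,Y)$ annihilates $h$ and the parallel tensor $C$, so it is a derivation of $\mathcal J_y$. The automorphism group preserves a nonzero cubic form, and is therefore not transitive on the sphere. By (A), a curvature tensor with values in the derivations is invariant, hence Einstein, and it vanishes if its scalar curvature does. These tensors thus form a line, spanned by the parallel tensor $[L_X,L_Y]$. Schur's theorem shows that $s$ is constant. ∎

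So a Jordan fibre is flat, or is locally homothetic to one of

$$SL(\nu,\mathbb R)/SO(\nu),\quad SL(\nu,\mathbb C)/SU(\nu),\quad SU^*(2\nu)/Sp(\nu),\quad E_{6(-26)}/F_4,$$

or to the compact dual of one of these. Conversely, each of these spaces carries the required parallel tensor for every $\kappa<0$, obtained by scaling the traceless part of the Jordan product.

A *diagonal subspace* $\mathfrak a\subset T_yF$ means a line if the fibre is Riemannian. In a Jordan fibre it means the traceless part of the span of a Jordan frame. Every tangent vector lies in a diagonal subspace.

Near $y$, the set $A=\exp^h_y\mathfrak a$ is flat and totally geodesic. For Jordan fibres this follows from Lemma 3 and (C). Since $C$ is parallel, $TA$ is closed under $C$, and $C$ is constant in the flat coordinates of $A$. We call $A$ a *diagonal submanifold*.

For nearby points $y,y'\in F$, write $y=\exp^h_{y'}u$ and define

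$$d(y,y')=\begin{cases}\big(1-\cos(\sqrt\kappa\,|u|)\big)/\kappa & \text{on a Riemannian fibre},\\[2pt] \big(1-\nu^{-1}\operatorname{tr}e^u\big)/\kappa&\text{on a Jordan fibre}.\end{cases} \tag{3.5}$$

The first expression is read as a power series in $\kappa$, so it equals $|u|^2/2$ for $\kappa=0$. In the second, $e^u$ is the exponential in $\mathcal J_{y'}$.

**Lemma 4.** *Let $y,y'$ be nearby points of a diagonal submanifold $A$.*

1. *For constant fields $X,Y$ on $A$, acting on the first variable, $XYd-C(X,Y)d=(1-\kappa d)\,h(X,Y)$.*
2. *The derivative of $d(y,\cdot)$ at $y'$ vanishes in all directions normal to $A$.*

*Proof.* On a Riemannian fibre, 1) is the equation $d''=1-\kappa d$, and 2) is the Gauss lemma.

Consider a Jordan fibre. In the flat coordinates of $A$, the vector $u$ is the difference of the coordinates of $y$ and $y'$. By associativity,

$$XY\operatorname{tr}e^u=\operatorname{tr}\big(e^u\circ(X\circ Y)\big)=\operatorname{tr}\big(e^u\circ C(X,Y)\big)-\kappa h(X,Y)\operatorname{tr}e^u.$$

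This gives 1).

For 2), write $y'=\exp^h_yv$ with $v\in\mathfrak a=T_yA$. Parallel transport preserves the product, so $\operatorname{tr}e^u=\operatorname{tr}e^{-v}$. The derivative of this function of $v$ in a direction $w\perp\mathfrak a$ is $-\operatorname{tr}(e^{-v}\circ w)$. It vanishes because $e^{-v}\in\mathbb R1\oplus\mathfrak a$. Finally, $A$ is totally geodesic, so Jacobi fields with normal initial data remain normal. Hence $d\exp^h_y$ maps $\mathfrak a^\perp$ onto the normal space of $A$ at $y'$. ∎

### 3.3. The divergence of a product

**Theorem 1.** *Every Jordan–Riemann product has the projection property. For nearby points $p=(x,y_1,\dots,y_m)$ and $q=(x',y_1',\dots,y_m')$, its canonical divergence is*

$$D(p,q)=D_B(x,x')+\sum_{i=1}^m r_i(x)\,\rho_i(x')\,d_i(y_i,y_i'), \tag{3.6}$$

*where $D_B$ is the divergence of the dually flat base.*

*Proof.* We work in a small product neighbourhood and denote the right side of (3.6) by $\hat D$. Take diagonal submanifolds $A_i\subset F_i$, and put $M_0=B\times A_1\times\dots\times A_m$. By (3.2), $M_0$ is autoparallel for both $\nabla$ and $\nabla^*$. By (3.4), it is dually flat.

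We first show that $\hat D$ restricts to the divergence of $M_0$. Fix $q\in M_0$ and put $f=\hat D(\cdot,q)$ on $M_0$. Both $f$ and $df$ vanish at $q$. Since the $r_i$ are affine, (3.2) gives

$$(\nabla df)(U,V)=g_B(U,V),\qquad(\nabla df)(U,X)=0,\qquad(\nabla df)(X',X)=0.$$

The function $e_iD_B(\cdot,x')$ has differential $g_B(e_i,\cdot)=d\rho_i$ and vanishes at $x'$. Together with (3.1), this yields

$$e_if=\rho_i(x)-\rho_i(x')+\kappa_i\rho_i(x')d_i.$$

By Lemma 4, for constant fields $X,Y$ on $A_i$,

$$(\nabla df)(X,Y)=r_i(x)\rho_i(x')(1-\kappa_id_i)h_i(X,Y)+r_i(x)h_i(X,Y)\,e_if=g(X,Y).$$

Thus (2.3) holds on $M_0$, as claimed.

Now let $\gamma$ be any short geodesic from $p$ to $q$. Choose the $A_i$ so that $M_0$ passes through $p$ and is tangent to $\dot\gamma(0)$. Then $\gamma$ lies in $M_0$. The identity

$$d_q\hat D(p,q)=g(\dot\gamma(1),\cdot)$$

holds on $T_qM_0$ by the flat theory. On the normal space of $M_0$ both sides vanish, the left side by Lemma 4. So it holds on all of $T_qM$. Integration along $\gamma$ gives $\hat D=D$, and Lemma 1 applies. ∎

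The case $m=0$ is the local form of the projection theorem of [12]. The duality and Pythagorean theorems of that paper extend as follows.

**Corollary 1.** *In a Jordan–Riemann product, the following hold for sufficiently close points.*

1. *The canonical divergence of $\nabla^*$ is $D^*(p,q)=D(q,p)$, and it too has the projection property.*
2. *Let $\gamma$ be the $\nabla$-geodesic from $p$ to $q$, and $\gamma^*$ the $\nabla^*$-geodesic from $q$ to $q'$. Suppose that, for each fibre, the components of $\dot\gamma(1)$ and $\dot\gamma^*(0)$ lie in a common diagonal subspace. Then*
$$D(p,q')=D(p,q)+D(q,q')+g\big(\dot\gamma(1),\dot\gamma^*(0)\big).$$

*Proof.* The dual structure is again a Jordan–Riemann product, because $u\mapsto-u$ intertwines the products defined by $C$ and $-C$. This replacement changes $d(y,y')$ into $d(y',y)$, so 1) follows from (3.6).

In 2), both geodesics lie in one dually flat submanifold $M_0$. The formula is then the three-point identity in the proof of Theorem 7 of [12]. ∎

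## 4. Geometry of Manifolds with the Projection Property

In Sections 4.1–4.3, $M$ is assumed to have the projection property.

### 4.1. Decomposition of the tangent space

Let $\tilde G_p\subset O(T_pM)$ be the compact group preserving all the tensors $T_k$ at $p$. Let $G^0_p$ be its identity component and $\mathfrak g_p$ its Lie algebra. By Lemma 2, $R(X,Y)\in\mathfrak g_p$.

Let $\mathfrak h_p$ be the ideal of $\mathfrak g_p$ generated by these operators. It is spanned by the values of the curvature tensors $aR$, with $a\in G_p^0$. Decompose orthogonally

$$T_pM=N\oplus E_1\oplus\dots\oplus E_m, \tag{4.1}$$

where $N$ is the space annihilated by $\mathfrak h_p$, and the $E_i$ are nontrivial irreducible $\mathfrak h_p$-modules. Let $P_i$ be the orthogonal projection onto $E_i$.

**Lemma 5.** *We have $\mathfrak h_p=\bigoplus\mathfrak h_i$, where $\mathfrak h_i$ acts irreducibly on $E_i$ and trivially on $E_i^\perp$. Each $E_i$ is $G^0_p$-invariant. The tensor $R$ is the sum of its restrictions to the $E_i$, and each restriction is nonzero. On an open dense subset of $M$, the spaces $\mathfrak g_p$, $N$ and $E_i$ locally form smooth bundles.*

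*Proof.* Let $R'=aR$. Pair symmetry gives $g(R'(X,Y)W,W')=g(R'(W,W')X,Y)$. Hence $R'(X,Y)=0$ if $X\in N$, or if $X$ and $Y$ lie in different summands. For $X,Y\in E_i$ and $W\perp E_i$, the Bianchi identity then gives $R'(X,Y)W=0$. This proves the splitting of $\mathfrak h_p$ and of $R$.

The $E_i$ are therefore pairwise inequivalent. The connected group $G^0_p$ normalizes $\mathfrak h_p$, so it preserves each of them. Consequently $\mathfrak h_i$ is spanned by conjugates of the values of $R|_{E_i}$, and this restriction is nonzero.

For the last assertion, recall that a bounded semicontinuous integer-valued function is locally constant on an open dense set. At any point, $\mathfrak g_p$ is the kernel of

$$\Lambda:A\longmapsto(A\cdot T_k)_{k\le k_0} \tag{4.2}$$

for some $k_0$. So $\dim\mathfrak g_p$ is upper semicontinuous. Near a point where this dimension is locally constant, the same $k_0$ serves, and $\mathfrak g$ is a smooth bundle.

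There $\mathfrak h$ is spanned by iterated brackets of smooth sections, so it is a smooth bundle on a smaller open dense set. Shrinking again, the same holds for $N$, and for the space of symmetric endomorphisms that commute with $\mathfrak h$ and vanish on $N$. By Schur's lemma the latter space is spanned by the $P_i$. They are the eigenprojections of a generic local section, and hence are smooth. ∎

Put $C_i(X,Y)=P_iK_XY$ for $X,Y\in E_i$. Shrinking the open dense set once more, we may assume that each $C_i$ is locally either identically zero or nowhere zero. Points of the resulting set are called *regular*. From now on we work near a regular point.

### 4.2. Admissible tensors

Let $G_p$ be the subgroup of $\tilde G_p$ preserving each $E_i$. It contains $G^0_p$, and in particular the connected group $H_i$ with Lie algebra $\mathfrak h_i$.

A tensor field is called *admissible* if it and all its iterated $\nabla^0$-derivatives are $G_p$-invariant at every point $p$. Admissibility is preserved by sums, products, permutations of slots, contractions, differentiation, and inversion of invertible operators.

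By (2.1), $\nabla^0T_k$ is obtained from $T_{k+1}$, $T_k$ and $T_1$ by such algebraic operations. So all the $T_k$ and $K$ are admissible. The connections $\nabla$ and $\nabla^*$ therefore also preserve admissibility.

**Lemma 6.** *Each $P_i$ is admissible.*

*Proof.* With $\Lambda$ as in (4.2), the operator $\Lambda^*\Lambda$ on $\operatorname{End}TM$ is admissible and has kernel $\mathfrak g$. Write its characteristic polynomial as $z^{\dim\mathfrak g}\chi(z)$, where $\chi(0)\ne0$. The orthogonal projection onto $\mathfrak g$ is $\chi(\Lambda^*\Lambda)/\chi(0)$, so it is admissible. Hence so is

$$\Omega(S)=-\sum_a[A_a,[A_a,S]],$$

where $(A_a)$ is an orthonormal basis of $\mathfrak g$. The operator $\Omega$ is nonnegative, and its kernel is the commutant of $\mathfrak g$.

Put $P=P_i$ and $\Delta(S)=PSP+(1-P)S(1-P)$. An element of $\ker\Omega\cap\ker\Delta$ consists of $\mathfrak h_i$-equivariant maps between $E_i$ and $E_i^\perp$, so it is zero. Thus $\Omega+\Delta$ is invertible. Differentiating $\Omega(P)=0$ and $P^2=P$, we obtain

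$$\nabla^0_XP=-(\Omega+\Delta)^{-1}(\nabla^0_X\Omega)(P).$$

By induction, every derivative of $P$ is obtained from $P$ and admissible tensors by the algebraic operations listed above. Since $P$ is $G_p$-invariant, so are all its derivatives. ∎

The group $H_i$ fixes $E_i^\perp$ pointwise and fixes no nonzero vector of $E_i$. This gives a rule which we use repeatedly.

**(V)** *An admissible covariant tensor vanishes when exactly one argument lies in $E_i$ and all the others lie in $E_i^\perp$.*

### 4.3. The two kinds of summands

**Lemma 7.** *If $C_i\equiv0$, then $G_p$ contains $O(E_i)$, acting trivially on $E_i^\perp$. If $C_i\ne0$, the action of $H_i$ on $E_i$ is one of the matrix representations in* (B).

*Proof.* Suppose $C_i\equiv0$, and write $v=v_i+v'$ with $v_i=P_iv$. Let $\mathcal P$ be the algebra of functions on $TM$ generated by $|v_i|^2$ and by the functions $S(v',\dots,v')$, where $S$ is an admissible covariant tensor of any order.

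Any polynomial in $v$ defined by an admissible tensor, and of degree at most two in $v_i$, belongs to $\mathcal P$. Indeed, its part linear in $v_i$ vanishes by (V). By irreducibility, its quadratic part is $|v_i|^2$ times a polynomial in $v'$. The latter is obtained by a trace and is therefore admissible.

We claim that $\mathcal Z\mathcal P\subset\mathcal P$. Along a geodesic with velocity $v$, the covariant derivative of $v'$ is $-(\nabla_vP_i)v$. So $\mathcal Z\,S(v',\dots,v')$ has degree at most two in $v_i$. Also,

$$\mathcal Z|v_i|^2=(\nabla_vg)(v_i,v_i)+2g\big((\nabla_vP_i)v,v_i\big).$$

Since $P_i(\nabla P_i)P_i=0$, the part of degree three in $v_i$ is $-2g(C_i(v_i,v_i),v_i)$, which is zero. The claim follows.

Since $t_0\in\mathcal P$, every $t_k=\mathcal Z^kt_0$ lies in $\mathcal P$ and is invariant under $O(E_i)$. The tensor $T_k$ is symmetric, so it is determined by $t_k$ and is invariant too.

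Suppose now that $C_i\ne0$. The group $G^0_p$ acts irreducibly on $E_i$ and preserves a nonzero cubic form. It is therefore not transitive on the sphere. By (A), $R|_{E_i}$ is invariant under this group. Hence its values span $\mathfrak h_i$, which is the isotropy algebra of an irreducible symmetric space. Now (B) applies. ∎

In both cases we obtain a second rule.

**(S)** *An admissible covariant tensor with two arguments $X,Y\in E_i$, and all the others fixed in $E_i^\perp$, is a multiple of $g(X,Y)$.*

The rule excludes skew-symmetric terms as well. This is what makes the distributions $E_i$ integrable.

### 4.4. Classification

**Theorem 2.** *Let $M$ be a smooth statistical manifold with the projection property. Then every point of an open dense subset of $M$ has a neighbourhood isomorphic, as a statistical manifold, to a Jordan–Riemann product.*

*Proof.* We work near a regular point.

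*Step 1: product coordinates.* Let $Y$ be a section of $E_i$ and $Y^\perp$ a section of $E_i^\perp$. For any vector $W$,

$$(1-P_i)\nabla_WY=(\nabla_WP_i)Y,\qquad P_i\nabla_WY^\perp=-(\nabla_WP_i)Y^\perp.$$

Apply (V) and (S) to the admissible tensor $\nabla P_i$. For $W\perp E_i$, both expressions vanish, so $\nabla_W$ preserves $E_i$ and $E_i^\perp$. For $W\in E_i$, we obtain

$$(1-P_i)\nabla_WY=-g(W,Y)\xi_i,\qquad P_i\nabla_WY^\perp=a_i(Y^\perp)W. \tag{4.3}$$

Here $\xi_i$ is a section of $N$, and $a_i$ is an admissible one-form which vanishes on $N^\perp$.

It follows that each $E_i^\perp$ is integrable. So is $N^\perp$, since the $N$-component of $\nabla_WY$ is symmetric on $N^\perp$. First integrals of these foliations give a local product $B\times F_1\times\dots\times F_m$, whose factors are tangent to $N,E_1,\dots,E_m$.

We use lifts $U,V,X,Y,X'$ as in Section 3.1. Lifts from different factors commute. Thus $\nabla_XU=\nabla_UX$ lies in $E_i$, and $\nabla_XX'=\nabla_{X'}X$ lies in $E_i\cap E_j$. We obtain

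$$\nabla_UV\in N,\qquad\nabla_UX=\nabla_XU=a_i(U)X,\qquad\nabla_{X'}X=0. \tag{4.4}$$

Rules (V) and (S) also give

$$K_UV\in N,\qquad K_UX=\lambda_i(U)X,\qquad K_{X'}X=0,$$

with an admissible one-form $\lambda_i$. So (4.4) holds for $\nabla^*$ as well, with $a_i^*=a_i-2\lambda_i$ in place of $a_i$.

*Step 2: the base.* For an admissible covariant tensor $S$, equation (4.4) and rule (V) give

$$X\big(S(U_1,\dots,U_k)\big)=0.$$

Thus the restrictions of $g$, $K$, $a_i$ and $a_i^*$ to $N$ do not depend on the fibre coordinates. We obtain a statistical structure on $B$. Its leaves are autoparallel and $R$ vanishes on $N$, so $B$ is dually flat.

By Lemma 5, $R(U,X)V=0$. By (4.4), this equation reads

$$\nabla^Ba_i+a_i\otimes a_i=0.$$

Hence $a_i$ is closed, and $a_i=d\log r_i$ with $r_i$ positive and $\nabla^B$-affine. Since $R^*=R$, the same argument gives $a_i^*=d\log\rho_i$, with $\rho_i$ positive and $\nabla^{B*}$-affine. Put $e_i=\operatorname{grad}\rho_i$.

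*Step 3: the warping.* Duality of the connections gives

$$Ug(X,Y)=(a_i+a_i^*)(U)\,g(X,Y),\qquad X'g(X,Y)=0.$$

So $g=g_B+\sum r_i\rho_ih_i$, with $h_i$ a metric on $F_i$. Moreover,

$$g(\nabla_XY,U)=-g(Y,\nabla^*_XU)=-r_i\,h_i(X,Y)\,U\rho_i.$$

Therefore

$$\nabla_XY=\Gamma(X,Y)-r_ih_i(X,Y)e_i,\qquad\Gamma(X,Y)=\nabla^{h_i}_XY+C_i(X,Y).$$

The $E_i$-component of $R(U,X)Y=0$ says that $\Gamma$ does not depend on the base coordinates. The $E_i$-component of $R(X',X)Y=0$ says that it does not depend on the coordinates of $F_j$. The $E_j$-component of the same equation is $e_ir_j=0$.

Thus $C_i$ is a tensor on $F_i$, and (3.1) and (3.2) hold. The neighbourhood is a dually warped product.

*Step 4: parallelism on the fibres.* Only fibres with $C=C_i\ne0$ remain to be considered. By Lemma 7, at each point we may identify $(TF,h)$ with the traceless part of some $\mathrm{Herm}_\nu(\mathbb F)$, with inner product $\langle x,z\rangle=\nu^{-1}\operatorname{tr}(xz)$. Write the Jordan product of traceless matrices as $\langle x,z\rangle1+C^0(x,z)$. By (B), the space of invariant cubic forms is one-dimensional. Hence $C=cC^0$, and we may take $c>0$ by changing the sign of the identification.

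The squared norm of $C_i$ is an admissible function, so by (V) it is constant along $F$. Only finitely many algebras have the given dimension. In a parallel orthonormal frame along any curve in $F$, the tensor $C$ therefore stays in a finite union of compact orbits of the orthogonal group. By continuity it stays in one orbit. Thus $c$ is constant, and for each $X$,

$$\nabla^h_XC=A_X\cdot C\quad\text{for some skew-symmetric }A_X. \tag{4.5}$$

In (3.4), the operator $(\nabla^h_XC)_Y-(\nabla^h_YC)_X$ is symmetric, whereas all the other terms are skew-symmetric. So it vanishes, and $h((\nabla^h_{\cdot}C)(\cdot,\cdot),\cdot)$ is totally symmetric. This tensor is determined by its quartic form $Q$.

The tensor is also $H_i$-invariant. Indeed, up to the factor $r_i\rho_i$, it is the restriction to $E_i$ of the $\nabla^0$-derivative of the admissible tensor $g(K_{P_i\cdot}P_i\cdot,P_i\cdot)$. By (B),

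$$Q(x)=c_1\operatorname{tr}x^4+c_2(\operatorname{tr}x^2)^2,$$

where we may take $c_1=0$ if $\nu=3$.

Let $x_k$ be the traceless part of an idempotent of rank $k$, with $0<k<\nu$. Then $C(x_k,x_k)$ is proportional to $x_k$. By (4.5),

$$Q(x_k)=-3h\big(C(x_k,x_k),A_{x_k}x_k\big)=0.$$

For $\nu=3$, this gives $Q=0$. For $\nu\ge4$, the ratio

$$\frac{\operatorname{tr}x_k^4}{(\operatorname{tr}x_k^2)^2}=\frac{\nu}{k(\nu-k)}-\frac3\nu$$

takes different values at $k=1$ and $k=2$, so again $Q=0$. We conclude that $\nabla^hC=0$.

*Step 5: the value of $\kappa$.* Both $R(X,Y)$ and $R^h(X,Y)$ annihilate $C$. The first does so because it belongs to $\mathfrak h_i$, and the second because $C$ is parallel. By (3.3) and (3.4), so does

$$c^2[C^0_X,C^0_Y]-\kappa\,X\wedge Y.$$

By (C), the operator $[C^0_X,C^0_Y]+X\wedge Y$ is a derivation of the Jordan algebra, and it too annihilates $C$. Hence $(\kappa+c^2)\,X\wedge Y$ annihilates $C$ for all $X,Y$. No nonzero cubic form is invariant under the whole special orthogonal group. Therefore $\kappa=-c^2<0$.

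The map $1\mapsto1$, $x\mapsto cx$ is now an isomorphism of $\mathcal J_y$ onto $\mathrm{Herm}_\nu(\mathbb F)$. So $F$ is a Jordan fibre. ∎

**Theorem 3.** *A connected real-analytic statistical manifold has the projection property if and only if some nonempty open subset is isomorphic to a Jordan–Riemann product. In that case its dual also has the projection property, and $D^*(p,q)=D(q,p)$ near the diagonal.*

*Proof.* Necessity follows from Theorem 2.

For sufficiency, let $\gamma_v$ be the geodesic with initial velocity $v\in T_pM$. Equation (2.4) can be written as

$$\frac{d}{d\varepsilon}\bigg|_{\varepsilon=0}\int_0^1t\,|\dot\gamma_{v+\varepsilon w}(t)|^2dt=g\big(\dot\gamma_v(1),(d\exp_p)_vw\big).$$

Both sides are analytic for $v$ in the domain of the exponential map, which is a connected open subset of $TM$. By Theorem 1 they agree on a nonempty open set, and hence everywhere. The assertions about the dual follow in the same way from Corollary 1. ∎

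## 5. Remarks on Families of Distributions

Call $R$ *nondegenerate* at a point if $R(X,\cdot)=0$ implies $X=0$. The classification yields an obstruction that is easy to test.

**Theorem 4.** *On a smooth statistical manifold with the projection property, $\nabla$ coincides with the Levi-Civita connection at every point where $R$ is nondegenerate. In particular, in dimension two, at each point at least one of $R$ and $K$ vanishes.*

*Proof.* Nondegeneracy is an open condition. By Theorem 2 and continuity, it suffices to consider a Jordan–Riemann product. There $R(U,\cdot)=0$ for every $U$ tangent to the base, so the base is a point. Then every $\kappa_i$ is zero, there is no Jordan fibre, and $K=0$. In dimension two, every nonzero $R$ is nondegenerate. ∎

**Example 1.** Consider the positive probability distributions on at least three atoms. The α-connection has constant curvature $(1-\alpha^2)/4$, and it is the Levi-Civita connection only for $\alpha=0$ (see [1]). Hence its canonical divergence has the projection property exactly for $\alpha=0,\pm1$.

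This does not conflict with Theorem 10 of [12]. The divergence used there is restricted from the flat manifold of finite measures, and in general differs from (2.2).

**Example 2.** Consider the normal distributions on $\mathbb R^\nu$, $\nu\geq3$, with mean zero and covariance $\Sigma$. For $\alpha\ne0$, put $\beta=-\alpha$. The Fisher metric and the α-connection are given by

$$g(X,Y)=\tfrac12\operatorname{tr}(\Sigma^{-1}X\Sigma^{-1}Y),\qquad K_XY=\tfrac\beta2\big(X\Sigma^{-1}Y+Y\Sigma^{-1}X\big).$$

Writing $\Sigma=e^t\Sigma_0$ with $\det\Sigma_0=1$ exhibits a Jordan–Riemann product. The base is the $t$-line, the fibre is $SL(\nu,\mathbb R)/SO(\nu)$, and

$$r=e^{\beta t},\qquad\rho=e^{-\beta t},\qquad\kappa=-2\beta^2/\nu.$$

So this family has the projection property for every $\alpha$, although it is flat only for $\alpha=\pm1$. Formula (3.6) becomes

$$D(\Sigma,\Sigma')=\frac1{2\beta^2}\sum_{k=1}^\nu\big(\ell_k^{\,\beta}-1-\beta\log\ell_k\big),$$

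where the $\ell_k$ are the eigenvalues of $\Sigma\Sigma'^{-1}$. This is a member of the known family of log-determinant divergences [3].

The example also shows that Jordan fibres cannot be omitted from Theorem 2. If all fibres are Riemannian, then $g(K_XX,X)=0$ for every $X$ in the span of the values of $R$. Here, for $\alpha\ne0,\pm1$, that span is the whole tangent space of the fibre, on which the cubic form is nonzero.

## 6. Conclusion

For the canonical divergence, the hypothesis of dual flatness in the projection theorem can be replaced by the weaker hypothesis that the manifold is locally a Jordan–Riemann product. This hypothesis is also necessary on an open dense subset. The divergence then splits into a dually flat term and one explicit term for each fibre. We have not described the smooth structure at the exceptional points, nor the ways in which the local products can be assembled globally.

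## References

[1] Amari, S. (1985). *Differential-Geometrical Methods in Statistics*. Lecture Notes in Statistics 28, Springer, New York.

[2] Ay, N. and Amari, S. (2015). A novel approach to canonical divergences within information geometry. *Entropy*, 17, 8111–8129.

[3] Cichocki, A., Cruces, S. and Amari, S. (2015). Log-determinant divergences revisited: Alpha-Beta and Gamma log-det divergences. *Entropy*, 17, 2988–3034.

[4] Faraut, J. and Korányi, A. (1994). *Analysis on Symmetric Cones*. Clarendon Press, Oxford.

[5] Felice, D. and Ay, N. (2018). Towards a canonical divergence within information geometry. arXiv:1806.11363.

[6] Helgason, S. (1978). *Differential Geometry, Lie Groups, and Symmetric Spaces*. Academic Press, New York.

[7] Helgason, S. (1984). *Groups and Geometric Analysis*. Academic Press, Orlando.

[8] Henmi, M. and Kobayashi, R. (2000). Hooke's law in statistical manifolds and divergences. *Nagoya Math. J.*, 159, 1–24.

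[9] Hildebrand, R. (2015). Centro-affine hypersurface immersions with parallel cubic form. *Beitr. Algebra Geom.*, 56, 593–640.

[10] Hu, Z., Li, H. and Vrancken, L. (2011). Locally strongly convex affine hypersurfaces with parallel cubic form. *J. Differential Geom.*, 87, 239–307.

[11] Kurose, T. (1994). On the divergences of 1-conformally flat statistical manifolds. *Tôhoku Math. J.*, 46, 427–433.

[12] Nagaoka, H. and Amari, S. (1982). Differential geometry of smooth families of probability distributions. METR 82-7, University of Tokyo.

[13] Navas, P. (2026). Characterizing M-estimators using canonical divergences from information geometry. arXiv:2611.18141.

[14] Ohara, A. (2004). Geodesics for dual connections and means on symmetric cones. *Integral Equations Operator Theory*, 50, 537–548.

[15] Simons, J. (1962). On the transitivity of holonomy systems. *Ann. of Math.*, 76, 213–234.

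[16] Singer, I. M. (1960). Infinitesimally homogeneous spaces. *Comm. Pure Appl. Math.*, 13, 685–697.

[17] Szabó, Z. I. (1982). Structure theorems on Riemannian spaces satisfying R(X,Y)·R = 0. I. The local version. *J. Differential Geom.*, 17, 531–582.

[18] Todjihounde, L. (2006). Dualistic structures on warped product manifolds. *Differ. Geom. Dyn. Syst.*, 8, 278–284.

[19] Wong, T.-K. L. (2018). Logarithmic divergences from optimal transport and Rényi geometry. *Information Geometry*, 1, 39–78.
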